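# A note on the worst case of the greedy algorithm for set union knapsack

Claude

*Autonomous unpublished manuscript*

**Abstract**

Arulselvan proposed a greedy algorithm with enumeration of pairs for the set union knapsack problem in which each element lies in at most $d$ items. He stated an approximation factor of $1-e^{-1/d}$ and left its tightness open. We show that this factor fails for every $d\ge5$. We then determine the exact worst-case ratio for every fixed enumeration depth $k\ge2$ and all sufficiently large $d$. For pairs the ratio is $(0.9113\ldots+o(1))/d$, and no fixed depth reaches $1/d$.

*Keywords:* set-union knapsack, greedy, partial enumeration, tight example

## 1. Introduction

An instance of the Set Union Knapsack Problem (SUKP) has elements $e$ with weights $w_e\ge0$, items $i$ with profits $p_i\ge0$, and a budget $B$. Each item is a set $S_i$ of elements. For a set $A$ of items, $P(A)$ is its total profit and $W(A)$ is the weight of $\bigcup_{i\in A}S_i$. The task is to maximize $P(A)$ subject to $W(A)\le B$. Goldschmidt, Nehme and Yu [6] gave an exact algorithm, and Taylor [10] gave polynomial approximation factors for items of bounded size.

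We consider instances in which every element lies in at most $d$ items. For $d=2$ and unit weights, with the items being the vertices of a simple graph, Gandhi and Kortsarz [5] obtained the factor $1/2$ and proved it optimal under the Small Set Expansion Conjecture. For general $d$, Arulselvan [1] proposed the algorithm A-SUKP, which completes every feasible pair of items greedily in one fixed order. Adapting the analysis of Khuller, Moss and Naor [7], he stated the guarantee $1-e^{-1/d}$. He suggested that the true factor is $1/d$, bounded it from above by $2/(d-1)$, and left the gap open.

Partial enumeration for knapsack goes back to Sahni [9]. It is well understood when the profit is monotone submodular and the cost is linear: pairs suffice for the factor $1-1/e$ [4, 8], and the exact ratio of greedy combined with the best single item was found recently [2]. These results do not apply to SUKP, where it is the cost that is submodular. We know of no earlier correction or tight analysis of A-SUKP.

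Let $\alpha_k(d)$ be the worst-case ratio when sets of at most $k$ items are enumerated, so that A-SUKP is the case $k=2$. Define

$$
h_m(s)=\frac{\binom{m-s}{k+1}}{\binom{m}{k+1}},\qquad
R_k(d)=\min_{m\ge d+k}\left(\frac km+\frac{h_m(d)}{d}\right),
$$

where $m$ ranges over the integers. We construct examples showing that $\alpha_k(d)\le R_k(d)<1/d$ for all $k,d\ge2$. They refute the guarantee $1-e^{-1/d}$ for every $d\ge5$ (Theorem 2.2).

Our main result is that these examples are extremal. For every fixed $k\ge2$ and all sufficiently large $d$,

$$
\alpha_k(d)=R_k(d)=\frac{c_k+o(1)}{d},\qquad
c_k=k-\frac{k^2}{k+1}\left(\frac{k}{k+1}\right)^{1/k}
$$

(Theorem 3.6). In particular, the constant for A-SUKP is $c_2=2-\frac43\sqrt{2/3}=0.911337\ldots$. We also show that sorting the items again after each pair is fixed repairs the algorithm, giving ratio exactly $1/d$ for every $d\ge2$.

## 2. Algorithm and Examples

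Throughout, $k,d\ge2$, and every item is feasible on its own. Let $d_e\le d$ be the number of items containing $e$. As in [1], put $W'_i=\sum_{e\in S_i}w_e/d_e$. We call $\rho_i=p_i/W'_i$ the *density* of item $i$, with $\rho_i=\infty$ if $W'_i=0$.

**Algorithm $\mathcal A_k$**

1. Sort the items by nonincreasing density, breaking ties arbitrarily.
2. For every feasible set $Y$ of at most $k$ items, called a *seed*, start with $G=Y$ and scan the sorted list. Add item $i$ whenever $W(G\cup\{i\})\le B$. Call the result $G(Y)$.
3. Return the most profitable $G(Y)$.

Formally, $\alpha_k(d)$ is the infimum of the returned profit divided by the optimum, over all instances and all ways of breaking ties.

A-SUKP uses seeds of exactly two items and also considers the best single item. With the same order, it returns the same profit as $\mathcal A_2$. Indeed, induction along the scan shows that $Y\subseteq Y'\subseteq G(Y)$ implies $G(Y')=G(Y)$. Hence every $G(Y)$ with at least two items also arises from a pair.

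We will use the strictly convex function

$$f(y)=ky+(1-y)^{k+1},\qquad 0\le y\le1.$$

Its minimizer $\theta$ satisfies $(1-\theta)^k=k/(k+1)$, and $f(\theta)=c_k<1$. We have $h_m(d)\le(1-d/m)^{k+1}$, so $dR_k(d)\le f(d/m)$ for every $m\ge d+k$. Taking first $m$ very large and then $m=\lceil d/\theta\rceil$ gives

$$
R_k(d)<1/d,\qquad dR_k(d)\le c_k+o(1)\quad(d\to\infty).\tag{1}
$$

**Lemma 2.1.** *For all $k,d\ge2$, we have $\alpha_k(d)\le R_k(d)$.*

*Proof.* Fix $m\ge d+k$ and $0<\gamma\le1$. Take one element of weight 1 for each $d$-subset of $\{1,\dots,m\}$, and set $B=\binom md$. For $i=1,\dots,m$, the *main item* $i$ consists of the subsets containing $i$. It has $L=\binom{m-1}{d-1}$ elements and profit $L$, so its density is $d$. The main items together are feasible and have profit $mL=dB$. Any $j$ of them have union of weight $B-\binom{m-j}{d}$.

Add one new element of weight $\binom{m-k-1}{d}+\gamma$, and $d$ items consisting of this element alone. One of them, the *decoy*, has profit $\binom{m-k-1}{d}+2\gamma$. The others have profit zero.

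The decoy has density greater than $d$, so it is first in the order. It fits with every seed, because $\binom{m-k}{d}\ge\binom{m-k-1}{d}+1$. Together with $k+1$ main items it has weight $B+\gamma$. Thus every $G(Y)$ contains the decoy and at most $k$ main items, and

$$
\alpha_k(d)\le\frac{kL+\binom{m-k-1}{d}+2\gamma}{dB}
=\frac km+\frac{h_m(d)}d+\frac{2\gamma}{dB}.
$$

Now let $\gamma\to0$. □

**Theorem 2.2.** *For every $d\ge5$, the worst-case ratio of A-SUKP is smaller than $1-e^{-1/d}$.*

*Proof.* We have $d(1-e^{-1/d})>1-\frac1{2d}$. The choice $m=5d$ gives $dR_2(d)\le f(1/5)=0.912<11/12$, which settles $d\ge6$.

For $d=5$, take $m=25$ and $\gamma=1$. The algorithm earns at most $2\cdot10626+26336=47588$, and the optimum is at least $265650$. The ratio is less than $0.18<1-e^{-1/5}$. □

The example locates the gap in the proof of [1, Theorem 2.4]. That proof asserts that the items added after the seed, together with the first rejected optimal item, have union of weight at least $B$. Rejection implies this only when the seed is counted too. In the example for $d=5$, a seed of two main items gives weight $36961$ for this union, while $B=53130$.

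A better formula for the density cannot help much. The next example uses indistinguishable items, as in lower bounds for fixed priority algorithms [3]. Let $\xi=0.182268\ldots$ be the root of $(1-\xi)^3=3\xi$, so that $5\xi<0.91135$.

**Proposition 2.3.** *Replace the density in $\mathcal A_2$ by any score depending only on $B$, $d$, the item's profit, and the weights and frequencies of its elements. With worst-case tie-breaking, the ratio is at most $(5\xi+o(1))/d$ as $d\to\infty$, even for unit weights and unit profits.*

*Proof.* Take $B$, $L$ and the main items of Lemma 2.1, with $m=\lfloor d/\xi\rfloor$. Add the points of the grid $\{1,\dots,L\}^d$ as new elements, and its axis-parallel lines as new items. Make all weights and profits 1. Every item has $L$ elements, each of frequency $d$, so all scores are equal. Put the lines first.

We have $L/B=d/m\ge\xi$ and $d/m\to\xi$. Also,

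$$
\binom{m-2}d\Big/B\to(1-\xi)^2>3\xi,\qquad
\binom{m-3}d\Big/B\le(1-d/m)^3-\Omega(1/d).
$$

Since $B/d\to\infty$, for large $d$ we obtain

$$\binom{m-3}{d}+15<3L\le\binom{m-2}{d}.$$

By the right inequality, every run contains at least three lines. Two lines share at most one point. Hence any six items, at least three of them lines, have union of weight at least $B-\binom{m-3}d+3L-15>B$. Every run therefore has at most five items, while the optimum has at least $m$. □

## 3. Analysis

We first prove an asymptotically matching lower bound. We then show that an instance worse than those of Lemma 2.1 would have to resemble them closely, and rule it out by exact averaging. This follows the pattern of stability arguments in extremal combinatorics.

Fix $k$ and write $c=c_k$. Items with $W'_i=0$ are accepted in every run, and deleting them cannot increase the ratio, so we assume there are none. Scale the instance so that $B=1$ and an optimal solution $O$ has profit 1. Define

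$$x_i=dW'_i,\qquad q_i=dp_i=\rho_ix_i,\qquad r=\max_Yq(G(Y)),$$

where $x$ and $q$ extend additively to sets. We call $x_i$ the *size* of $i$. The algorithm achieves the ratio $r/d$, and

$$W(\{i\})\le x_i,\qquad x(O)\le dW(O)\le d,\qquad q(O)=d.$$

Let $U^*$ consist of the elements covered by $O$ and a dummy element, in no item, of weight $1-W(O)$. Then $U^*$ has weight 1. For $T\subseteq O$, the weight in $U^*$ left uncovered by $T$ is $u(T)=1-W(T)$.

For any set $T$ of items and $t>0$, put $T^t=\{i\in T:\rho_i\ge t\}$. Then

$$q(T)=\int_0^\infty x(T^t)\,dt,\qquad x(G(Y)^t)\le r/t.\tag{2}$$

**Lemma 3.1.** *Let $Y\subseteq O$ be a seed and $G=G(Y)$. If $j\in O^t\setminus G$ and $A\subseteq G^t\cap O$, then*

$$x(G^t)\ge x(A)+u(Y\cup A\cup\{j\}).$$

*Proof.* When $j$ was rejected, the current solution was contained in $Y\cup G^t$. Hence

$$1<W(Y\cup G^t\cup\{j\})\le W(Y\cup A\cup\{j\})+x(G^t\setminus A).\qquad\square$$

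Put $C=(k+1)\big(1+\binom k2\big)$.

**Lemma 3.2.** *Let $M\subseteq O^t$ be nonempty, and let $y=\sum_{i\in M}\frac{x_i}{x(M)}\min\{1,x_i\}$. Then*

$$t\,f(y)\le r\left(1+\frac{C}{x(M)}\right).$$

*Proof.* Put $z=r/t$. By (2), every run satisfies $x(G\cap M)\le z$. Singleton seeds show in particular that $x_i\le z$ for all $i\in M$.

Draw $a_0,\dots,a_k$ independently from $M$, with probabilities proportional to size. Let $Y=\{a_1,\dots,a_k\}$ and

$$\Phi=\sum_{l=1}^k\min\{1,x_{a_l}\}+u(Y\cup\{a_0\}).$$

The probability that two of $a_1,\dots,a_k$ coincide or that $a_0\in G(Y)$ is at most $\big(1+\binom k2\big)z/x(M)$. Outside this event, Lemma 3.1 with $A=Y$ gives $\Phi\le z$. Since $\Phi\le k+1$ always, we get $\mathbb E\Phi\le z(1+C/x(M))$.

Let $\pi_e$ be the probability that $a_0$ contains $e$. Then $\sum_ew_e\pi_e=\mathbb EW(\{a_0\})\le y$. By Jensen's inequality,

$$\mathbb E\Phi=ky+\sum_{e\in U^*}w_e(1-\pi_e)^{k+1}\ge f(y).\qquad\square$$

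**Lemma 3.3.** *Writing $a_+=\max\{a,0\}$, we have*

$$\sum_{i\in O}x_i\left(\rho_i-\frac rc\right)_+\le\frac rc\,\big(2+C\ln(2d)\big).$$

*Consequently, $\alpha_k(d)\ge c_k/(d+2+C\ln(2d))$ for every $d\ge2$.*

*Proof.* Number the items of $O$ in scanning order, and let $X_i=x_1+\dots+x_i$. Let $I$ be the longest prefix of size at most $1/2$, and let $G=G(\emptyset)$. For each $t$, either $I^t\subseteq G$, or Lemma 3.1 with $A=\emptyset$ gives $x(G^t)\ge1/2$. In both cases $x(G^t)\ge x(I^t)$, so $q(I)\le r$ by (2). The item following $I$, if there is one, has $q_i\le r$.

For each later item $i$ of positive density, apply Lemma 3.2 to the first $i$ items with $t=\rho_i$. Since $f\ge c$, this gives $\rho_i-r/c\le Cr/(cX_i)$. These items have $X_{i-1}>1/2$, so summing over them,

$$\sum_i\frac{x_i}{X_i}\le\sum_i\ln\frac{X_i}{X_{i-1}}\le\ln(2d).$$

This proves the first claim. It yields $d=q(O)\le\frac rc(d+2+C\ln(2d))$, which is the second. □

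For the next two lemmas, **suppose that there is a sequence of instances with $d\to\infty$ and $r<dR_k(d)$**. By (1), we then have $r<1$ and $r\le c+o(1)$. Fix $\varepsilon>0$ sufficiently small in terms of $k$, and take $d$ large in terms of $k$ and $\varepsilon$. Constants in $O(\cdot)$ depend only on $k$. Let

$$H=\{i\in O:\rho_i\ge1-\varepsilon\},\qquad N=\{i\in H:x_i>\theta/2\},\qquad Z=H\setminus N,\qquad m=|N|.$$

**Lemma 3.4.** *Along this sequence:*

*(a) every $i\in N$ has $|x_i-\theta|=O(\varepsilon)$;*

*(b) $x(N)=d-o(d)$ and $d/m\to\theta$;*

*(c) every run whose seed lies in $N$ accepts all of $Z$.*

*Proof.* Since $q(O)=d$, Lemma 3.3 gives

$$\big(d-x(O)\big)+\sum_{i\in O}x_i(1-\rho_i)_+=\sum_{i\in O}x_i(\rho_i-1)_+=o(d).$$

Both terms on the left are nonnegative. Thus $x(O^{1-\delta})=d-o(d)$ for every fixed $\delta\in(0,1)$.

Given $0<\eta<\theta$, choose $0<\delta\le\varepsilon$ such that $(1-\delta)f(y)\ge c+\delta$ whenever $|y-\theta|\ge\eta$. Apply Lemma 3.2 to the items of $O^{1-\delta}$ of size at least $\theta+\eta$, and separately to those of size at most $\theta-\eta$. Since $r\le c+o(1)$, the total size of each group stays bounded as $d$ grows. Letting $\eta$ tend to zero slowly, we obtain a set $N_0\subseteq N$ with $x(N_0)=d-o(d)$ whose items all have size $\theta+o(1)$. Hence $|N_0|=(1+o(1))d/\theta$. The set $N\setminus N_0$ has total size $o(d)$ and so has $o(d)$ members. This proves (b).

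Exclude any $O(1)$ items from $N_0$. A uniformly random remaining item contains a given element with probability at most $d/(|N_0|-O(1))=\theta+o(1)$. So for every $T\subseteq O$, some remaining item $j$ satisfies

$$u(T\cup\{j\})\ge(1-\theta)u(T)-o(1).\tag{3}$$

By (2), every run has $x(G^{1-\varepsilon})\le c+O(\varepsilon)$. In particular, it contains only $O(1)$ items of $N$. We may therefore require the item $j$ in (3) to be rejected by any one specified run. In the rest of this proof we use Lemma 3.1 with $t=1-\varepsilon$.

Fix $i\in H$. Use (3) repeatedly to extend $\{i\}$ to a seed $Y$ of $k$ items, and once more to choose a rejected item $j$. Lemma 3.1 with $A=Y$ gives

$$c+O(\varepsilon)\ge x_i+(k-1)\theta+(1-x_i)(1-\theta)^k=c+\frac{x_i-\theta}{k+1}.$$

Hence $x_i\le\theta+O(\varepsilon)$.

Next use (3) to choose a seed $Y\subseteq N_0\setminus\{i\}$ of $k$ items with $u(Y\cup\{i\})\ge(1-x_i)(1-\theta)^k-o(1)$. If this run rejects $i$, then

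$$c+O(\varepsilon)\ge k\theta+(1-x_i)(1-\theta)^k=c+\frac{k(\theta-x_i)}{k+1},$$

so $x_i\ge\theta-O(\varepsilon)$. If it accepts $i$, take $A=Y\cup\{i\}$ and choose a rejected $j$ by (3). Then

$$c+O(\varepsilon)\ge k\theta+x_i+(1-x_i)(1-\theta)^{k+1}=c+x_i\big(1-(1-\theta)^{k+1}\big),$$

so $x_i=O(\varepsilon)$. For small $\varepsilon$, this proves (a) and shows that the items of $Z$ have size $O(\varepsilon)$.

Finally, if a run with seed $Y\subseteq N$ rejected some $j\in Z$, we would have

$$c+O(\varepsilon)\ge x(Y)+u(Y\cup\{j\})\ge1-x_j\ge1-O(\varepsilon).$$

Since $c<1$, this is impossible for small $\varepsilon$. □

Put $\lambda=d-x(N)\ge0$. The error in the next estimate is proportional to $\lambda$, which will allow us to cancel it.

**Lemma 3.5.** *Along the same sequence, there is a number*

$$V=\frac{kd}{m}+h_m(d)-o(1)\cdot\frac\lambda d$$

*such that, for a uniformly random $k$-subset $Y$ of $N$ and every $t>0$,*

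$$\mathbb E\,x(G(Y)^t)\ge V\,\frac{x(H^t)}{x(N)}.$$

*Proof.* For every $k\ge2$ we have $\theta<0.184$, $(k+1)\theta<0.56$ and $(1-\theta)^{k+1}>0.54$. This is a direct calculation for $k=2$, and follows from $\theta\le1/k^2$ for $k\ge3$. By Lemma 3.4(a), we may thus assume that all $i\in N$ satisfy

$$x_i\le0.19,\qquad(k+1)x_i\le0.6,\qquad0.99\le\frac{m\,x_i}{x(N)}\le1.01.\tag{4}$$

The first two bounds also hold on $Z$.

By Lemma 3.4(b),

$$\Delta:=h_m(d-1)-h_m(d)=\frac{k+1}{m}\cdot\frac{\binom{m-d}{k}}{\binom{m-1}{k}}=\frac{k+o(1)}m.$$

Define

$$\sigma=\Delta-\frac1{m\sqrt d},\qquad b=h_m(d)+\sigma\lambda,\qquad V=\frac{k\,x(N)}m+b.$$

Then $\sigma=(k+o(1))/m>0$, so $V$ has the stated form. Also $b=(1-\theta)^{k+1}+o(1)>0.54$ and $V=c+o(1)<1$.

Let $s_e\le d$ be the number of items of $N$ containing $e$, and put

$$\Lambda=\sum_{e\in U^*}w_e(d-s_e)=d-\sum_{i\in N}W(\{i\})\ge\lambda.$$

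Let $\bar u(Y)$ be the average of $u(Y\cup\{j\})$ over $j\in N\setminus Y$. A random $(k+1)$-subset of $N$ leaves $e$ uncovered with probability $h_m(s_e)$. The sequence $h_m$ is convex, so $h_m(s_e)\ge h_m(d)+\Delta(d-s_e)$. Therefore

$$\mathbb E\,\bar u(Y)-\frac{\Lambda}{m\sqrt d}\ge h_m(d)+\sigma\Lambda\ge b.\tag{5}$$

Fix $t$, and write $M=H^t$ and $G=G(Y)$.

*Case 1: $x(M)\le0.4\,x(N)$.* If $M\subseteq G$, then $x(G^t)\ge x(M)$. Otherwise, Lemma 3.1 with $A=\emptyset$ and (4) give $x(G^t)\ge0.4$. Either way $x(G^t)\ge x(M)/x(N)$, which suffices because $V<1$.

*Case 2: $x(M)>0.4\,x(N)$.* For a fixed $Y$, let

$$A=(G\cap M)\setminus Y,\qquad J=(M\cap N)\setminus G.$$

By Lemma 3.4(c), $A\cap Z=M\cap Z$ and $x(Z)=O(1)$. Since $|G\cap N|=O(1)$, it follows from (4) that $|J|\ge0.38m$. Every item of $N\setminus Y$ lies in $J$, in $N\setminus M$ or in $A\cap N$, so

$$0\le m-k-|J|\le|N\setminus M|+|A\cap N|.$$

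Let $F$ be the set of elements covered by $A$ but not by $Y$. Its weight satisfies $w(F)\le x(A)$. Put $\Gamma=\sum_{e\in F}w_es_e$ and $\mu=u(Y)-\bar u(Y)\le0.19$. Counting element by element,

$$\sum_{j\in N\setminus Y}\big(u(Y\cup A)-u(Y\cup A\cup\{j\})\big)=(m-k)\mu-\Gamma.$$

All terms are nonnegative. So for some $j\in J$ the term is at most

$$\frac{(m-k)\mu-\Gamma}{|J|}\le\mu+\frac{|N\setminus M|+|A\cap N|}{2m}-\frac\Gamma m.$$

Apply Lemma 3.1 to this $j$ and the accepted set $(Y\cap M)\cup A$. Since $u(Y\cup A)=u(Y)-w(F)$, we get

$$x(G^t)\ge x(Y\cap M)+\bar u(Y)+x(A)-w(F)+\frac\Gamma m-\frac{|N\setminus M|+|A\cap N|}{2m}.\tag{6}$$

We have $\Gamma\ge\Gamma/\sqrt d\ge(d\,w(F)-\Lambda)/\sqrt d$ and $\sqrt d\le m$. Hence

$$
\begin{aligned}
x(A)-w(F)+\frac\Gamma m
&\ge\frac{\sqrt d}{m}\,x(A)-\frac\Lambda{m\sqrt d}\\
&\ge\frac{|A\cap N|}{2m}+\frac{x(M\cap Z)}{x(N)}-\frac\Lambda{m\sqrt d}.
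\end{aligned}
$$

The second inequality holds for large $d$ because every item of $N$ has size greater than $\theta/2$. Substitute this in (6), take expectations and use (5):

$$\mathbb E\,x(G^t)\ge\frac km\,x(M\cap N)+b-\frac{|N\setminus M|}{2m}+\frac{x(M\cap Z)}{x(N)}.$$

By (4) and $b>0.54$, we have $|N\setminus M|/(2m)\le b\,x(N\setminus M)/x(N)$. Thus

$$\mathbb E\,x(G^t)\ge\frac{V\,x(M\cap N)+x(M\cap Z)}{x(N)}\ge V\,\frac{x(M)}{x(N)}.\qquad\square$$

**Theorem 3.6.** *For every $k\ge2$ there is a $d_0(k)$ such that $\alpha_k(d)=R_k(d)$ for all $d\ge d_0(k)$. Moreover, $d\,\alpha_k(d)\to c_k$ as $d\to\infty$.*

*Proof.* The limit follows from (1) and Lemmas 2.1 and 3.3.

Suppose that equality fails for infinitely many $d$. By Lemma 2.1, there is then a sequence of instances with $r<dR_k(d)$, and Lemma 3.5 applies. Integrating its inequality over $t$ gives $r\ge V\,q(H)/x(N)$.

The items of $O\setminus H$ have total size at most $\lambda$ and density below $1-\varepsilon$. Hence $q(H)\ge d-(1-\varepsilon)\lambda=x(N)+\varepsilon\lambda$. Since $\varepsilon$ is fixed and $V\to c>0$, for large $d$ we obtain

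$$
r\ge V\left(1+\frac{\varepsilon\lambda}{d}\right)
=\frac{kd}m+h_m(d)+\big(\varepsilon V-o(1)\big)\frac\lambda d
\ge dR_k(d).
$$

This is a contradiction. □

We end with some remarks. Arulselvan [1] also mentions a variant that ranks items by their uncovered weight, and Theorem 2.2 does not concern that variant. In fact, a single update per seed is enough, by the usual enumeration argument [7, 9].

**Proposition 3.7.** *Modify $\mathcal A_2$ so that, for each seed $Y$, the densities are computed without the elements covered by $Y$. For every $d\ge2$, the worst-case ratio is then exactly $1/d$.*

*Proof.* Consider first a run from the empty seed and any feasible set $Q$. Suppose that $j$ is the first rejected item of $Q$. Let $T$ consist of $j$ and the items accepted before it, and extend $W'$ additively. Then $dW'(T)\ge W(T)>B\ge W'(Q)$. All items of $T$ have density at least $\rho_j$, and $T$ contains every item of $Q$ of larger density. Hence

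$$P(T)-\rho_jW'(T)\ge\big(P(Q)-\rho_jW'(Q)\big)_+\ge\frac{P(Q)-\rho_jW'(Q)}d.$$

It follows that $P(T)\ge P(Q)/d$, so the run earns at least $P(Q)/d-p_j$.

If $|O|\le2$, the algorithm is optimal. Otherwise, let $Y$ be the two most profitable items of $O$. Its run is an empty-seed run on the residual instance with budget $B-W(Y)$, in which $Q=O\setminus Y$ is feasible. Either all of $Q$ is accepted, or $p_j\le P(Y)/2$ shows that the profit is at least

$$\tfrac12P(Y)+\tfrac1dP(O\setminus Y)\ge\tfrac1dP(O).$$

For tightness, take the example of Lemma 2.1 with $k=2$ and multiply the decoy's profit by $\binom{m-1}{d-1}/\binom{m-3}{d-1}$. After any seed, the decoy still precedes all remaining main items. The multiplier tends to 1 as $m\to\infty$, so the resulting upper bound on the ratio tends to $1/d$. □

The first paragraph of this proof also shows that the unmodified algorithm has $\alpha_k(d)\ge1/(2d)$ for all $k,d\ge2$. Our counterexamples use large items, so they say nothing against the application in [1] to graphs of bounded degree.

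We have not computed $d_0(k)$, and we do not know whether $\alpha_k(d)=R_k(d)$ holds for small $d$. In particular, whether A-SUKP achieves $1-e^{-1/d}$ remains open for $d\in\{2,3,4\}$.
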